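# Two Colors Suffice for Temporal Tasks in Stochastic Games When the Adversary Can Challenge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning (RL) for linear temporal logic (LTL) tasks in stochastic games uses one discount scale for each color of a parity automaton. To avoid this cost, Bozkurt, Wang, Zavlanos and Pajic proposed a three-color approximation in which the controller commits to a color. It can miss optimal strategies. In this work, we ask whether such an approximation can be made exact for unknown games with $n$ states and $\kappa$ colors. We first show that commitments by the controller alone are too expensive: for every fixed $\kappa$, saving even one color requires $2^{n^{\Omega(1)}}$ copies of the game. We then let the adversary answer a claim of the controller with one bit per step. The resulting product has only two colors, preserves the value exactly, and yields optimal strategies. It uses $n\,\mathrm{polylog}(n)$ copies for fixed $\kappa$ and quasi-polynomially many in general, and it needs neither the transition probabilities nor their support. Finally, we show that two discount factors approximate the value within $\delta$ using an effective horizon of order $\delta^{-2}$ instead of $\delta^{-\kappa}$.

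## I. Introduction

LTL is a common language for specifying long-running control tasks. When the environment is unknown, a controller for such a task can be learned by composing the environment with an automaton and converting the acceptance condition into rewards. The number of colors in that condition determines how many time scales the rewards must separate.

In two settings, the colors can be removed without a model. For Markov decision processes (MDPs), suitable Büchi automata need two colors, because the controller can make their nondeterministic choices without loss [2]. For nonstochastic games of known size, the parity condition can be replaced by a safety condition [5] with quasi-polynomial overhead [6]–[8].

For stochastic games (SGs), the model-free reductions in [1], [3] keep all $\kappa$ colors. As in multi-discounted semantics [4], each color has its own scale, and the largest discount factor in [1] is $1-\varepsilon^\kappa$. That work also offers two remedies. *Lazy color generation* introduces colors gradually, but may still introduce all of them. The *three-color approximation* lets the controller focus on one odd color, but the adversary can then change which color recurs.

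Other reductions need information about the model. The gadget of [9] uses the support of the transition function and preserves almost-sure winning only. The reduction to reachability in [10] has polynomial size, but depends on the probabilities and perturbs the values. The value iteration of [11] solves qualitative parity games on the known graph in every iteration. For MDPs, [12] handles an unknown support by storing all transitions seen so far, which takes exponentially many memory states.

In this work, we study what it takes to make the three-color approximation exact. We allow any product that observes states and actions, and we call its copies of the game *levels*. We obtain three results.

- If only the controller and chance can steer the product, then using fewer than $\kappa$ colors requires $2^{\Omega(n^{1/\lfloor\kappa/2\rfloor})}$ levels (Theorem 1). In particular, going from four colors to three requires $2^{\Omega(\sqrt n)}$ levels. Thus neither the MDP construction nor the nonstochastic one has a small counterpart for SGs.
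- If the adversary may also challenge a claim that some successor is possible, then two colors and quasi-polynomially many levels suffice (Theorem 2). For four colors, $O(n\log^2 n)$ levels are enough. With a known support, the construction becomes an exact reduction to stochastic *safety* games that does not depend on the probabilities.
- With two discount factors, the value is approximated within $\delta$ at effective horizon $2^{O(\kappa)}n^{O(1)}p^{-O(n)}\delta^{-2}$, where $p$ is the least positive transition probability (Theorem 3). The basic rewards of [1] can require $(p^{-\Omega(n)}/\delta)^\kappa$.

Our construction builds on the almost-sure rankings of [9] and the universal trees of [7], [8], and it settles disputes in the spirit of refereed games [17]. Our lower bound combines Wagner's chains of alternating loops [15] with combination locks [16].

Section II formulates the problem, and Section III proves the lower bound. Section IV presents the exact product, for which Section V derives rewards. Section VI works through two examples, and Section VII concludes.

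## II. Preliminaries and Problem Formulation

### A. Stochastic Games

Composing an SG with a deterministic parity automaton turns an LTL task into a parity condition and preserves satisfaction probabilities [1]. Conversely, every parity condition is an LTL task over the colors. We therefore work directly with the composed game.

**Definition 1.** A **game** is a tuple $\mathcal G=(S,(S_\mu,S_\nu),s_0,A,P,\kappa,C)$. The finite state set $S$ is partitioned between the controller ($S_\mu$) and the adversary ($S_\nu$), and $s_0$ is the initial state. In a state $s$, its owner selects an action $a$ from a nonempty subset $A(s)$ of the finite set $A$. The next state is drawn from $P(s,a,\cdot)$. The coloring is $C:S\to\{0,\dots,\kappa-1\}$, with $\kappa\ge2$. The controller wins if the largest color occurring infinitely often is odd.

Both players observe states and actions. We write $n=|S|$, $p$ for the least positive transition probability, and $\mathrm{val}(s)$ for the largest winning probability that the controller can guarantee from $s$. A *successor* of $(s,a)$ is a state $t$ with $P(s,a,t)>0$. An *end component* is a nonempty set of state-action pairs whose states include all their successors and whose transition graph is strongly connected. Logarithms are binary, and $\mathbb N$ contains $0$.

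We use the following standard facts.

- **(F1)** In finite turn-based parity games [13] and discounted games [18], both players have pure memoryless strategies that are optimal from every state. In $\mathcal G$, the sequence $\mathrm{val}(s_t)$ is a submartingale under such a controller strategy and a supermartingale under such an adversary strategy.
- **(F2)** Almost surely, the pairs used infinitely often form an end component. A finite Markov chain almost surely enters a bottom strongly connected component (BSCC) and uses each of its transitions with positive limiting frequency [14].

### B. Monitors

The *signature* of a game is $(S,(S_\mu,S_\nu),A,\kappa,C)$. We treat the signature as known, and the sets $A(s)$ and the function $P$ as unknown.

**Definition 2.** A **monitor** $\mathcal M$ for a signature has finitely many levels, an initial level, and a finite set of colors of its own. For a game $\mathcal G$ with that signature, the product $\mathcal G\otimes\mathcal M$ is played in rounds. From a *configuration* $\langle s,x\rangle$, consisting of a state and a level:

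1. the owner of $s$ selects $a\in A(s)$;
2. the controller sends a message, and the adversary sends a reply;
3. the next state is drawn from $P(s,a,\cdot)$;
4. the controller selects a distribution, from which the next level and the color of the round are drawn.

The permitted messages, replies and distributions form finite nonempty sets. They depend only on $\langle s,x\rangle$ and the earlier events of the round. The controller wins if the largest round color occurring infinitely often is odd.

The monitor is **one-sided** if the adversary always has exactly one reply. It is **exact** if $\mathcal G\otimes\mathcal M$ has value $\mathrm{val}(s_0)$ for every game with the signature.

**Example 1.** Lazy color generation is a one-sided monitor with random level changes. Apart from the extra steps spent on changing focus, the three-color approximation is a one-sided monitor whose levels are the odd colors. Nondeterministic automata over the colors, with choices resolved by the controller, are also one-sided monitors.

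### C. Problem Statement

**Problem 1.** Given a signature, construct an exact monitor that has at most three colors and few levels, and whose optimal strategies induce optimal strategies in the original game. Determine whether such a monitor can be one-sided.

## III. Limits of Controller Commitments

In this section, we show that no small one-sided monitor saves a color, even if only the value has to be preserved.

**Theorem 1.** *Let $\kappa\ge2$, $d=\lfloor\kappa/2\rfloor$ and $N\ge1$. There is a signature with $\kappa$ colors, two actions and at most $(7N)^d$ states for which every exact one-sided monitor with fewer than $\kappa$ colors has at least $2^N$ levels.*

We first construct the games and establish two lemmas. The idea is that a small monitor forgets both which parts of the game were visited and which actions were taken there.

### A. Game Construction

Let $L=dN$, and take the complete $N$-ary tree of height $d$. All states belong to the adversary.

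- A leaf $u$ has one state $\mathsf{hub}_u=\mathsf{gate}_u$, of color $0$.
- A node $u$ of height $i\ge1$ has a state $\mathsf{hub}_u$ and *lock states* $(u,l)$, $(u,l,0)$, $(u,l,1)$ for $1\le l\le L$. These have color $2i-1$. It also has a state $\mathsf{gate}_u$ of color $2i$.
- There is an absorbing sink of color $1$.

If $\kappa=2d$, we recolor the gate of the root with $2d-1$. The number of states is at most
$$N^d+dN^{d-1}(3dN+2)+1\le 7d^2N^d\le(7N)^d.$$

Choosing a set $O_u$ of children for each inner node $u$ defines a game $\mathcal G_O$, which starts at the hub of the root. Its transitions are uniform over the following successors.

| State | Action | Successors |
|---|---|---|
| $\mathsf{hub}_u$, for inner $u$ | go | $(u,1)$ and all $\mathsf{hub}_w$ with $w\in O_u$ |
| $(u,l)$ | go | $(u,l,0)$ and $(u,l,1)$ |
| $(u,l,b)$ | go | $(u,l+1)$, or $\mathsf{gate}_u$ if $l=L$ |
| $(u,l,b)$ | back | $\mathsf{hub}_u$ |
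| $\mathsf{gate}_u$ | go | $\mathsf{hub}_u$ and the parent's hub (the sink if $u$ is the root) |

Only gates have even colors. The gate of the root lies in no end component. An end component containing any other gate also contains the parent's hub, whose color is larger. By (F2), every $\mathcal G_O$ has value $1$.

Let $S_u$ be the set of states in the subtree of $u$. It can be entered only at $\mathsf{hub}_u$ and left only from $\mathsf{gate}_u$.

A *key assignment* $\beta$ gives every inner node $u$ a key $\beta_u\in\{0,1\}^L$. The adversary *follows* $\beta$ by choosing go at $(u,l,b)$ exactly when $b=\beta_u(l)$. Under any assignment, both $\mathsf{hub}_u$ and $\mathsf{gate}_u$ are reachable within $S_u$ from every state of $S_u$. The *density* of a set of assignments is its fraction of all assignments.

### B. Alternating Colors in the Monitor

Fix an exact one-sided monitor $\mathcal M$ with $m<2^N$ levels. A *history* is a possible finite play of its product with the game in which every $O_u$ contains all children. A history is *consistent* if it uses at most one action at each state.

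For a configuration $c$ at the hub of an inner node $u$, define
$$F(c)=\{\text{children } w \text{ of } u:\text{ every consistent history ending in }c\text{ visits }\mathsf{hub}_w\}.$$
There are only $m<2^N$ configurations at this hub. Hence we can choose, for each inner node $u$, a set $O_u$ with
$$O_u\ne F(c)\quad\text{for every configuration }c\text{ at }\mathsf{hub}_u. \tag{1}$$

Fix this choice of $O$. By exactness and (F1), the controller has a pure memoryless strategy $\sigma$ that wins $\mathcal G_O\otimes\mathcal M$ almost surely. Let $H$ be the graph of configurations reachable under $\sigma$. Its edges are the possible rounds, labeled by their actions and colors. Let $H_{u,\beta}$ be its restriction to states in $S_u$ and to rounds that follow $\beta$ and remain in $S_u$.

A vertex $c$ of $H$ at $\mathsf{hub}_u$ is *fresh* if some consistent history ends in $c$ without visiting $S_u$ earlier. That history need not follow $\sigma$ or use the transitions of $\mathcal G_O$.

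**Lemma 1.** *Let $c$ be fresh at $\mathsf{hub}_u$, and let $C(\mathsf{gate}_u)$ be even. For every $\beta$, each BSCC of $H_{u,\beta}$ reachable from $c$ has an even largest edge color.*

*Proof.* Take a history showing that $c$ is fresh. We build a game $\mathcal Y$ with the same signature and one action per state.

- A state outside $S_u$ that occurs in the history keeps only the action and the successors used there. Other states outside $S_u$ become absorbing.
- In $S_u$, we keep the transitions of $\mathcal G_O$ that follow $\beta$, except that $\mathsf{gate}_u$ now always leads to $\mathsf{hub}_u$.

All distributions are uniform. Almost surely, a play of $\mathcal Y$ enters $S_u$, stays there, and visits $\mathsf{gate}_u$ infinitely often. This gate has the largest color in $S_u$, so $\mathcal Y$ has value $0$.

The adversary has no choices in $\mathcal Y\otimes\mathcal M$. The controller can repeat its choices from the history and then follow $\sigma$. With positive probability, it reaches any given BSCC as in the statement and uses all its edges infinitely often. An odd largest color would therefore contradict exactness. ∎

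The *rank* of an edge is the number of colors of $\mathcal M$ that are at most the color of that edge.

**Lemma 2.** *Let $u$ have height $i$, let $c$ be fresh at $\mathsf{hub}_u$, and let $K$ be a set of assignments of density greater than $m^i2^{-L}$. For some $\beta\in K$, the graph $H_{u,\beta}$ has an edge reachable from $c$ whose rank is at least $C(\mathsf{gate}_u)+1$ and whose color has the parity of $C(\mathsf{gate}_u)$.*

*Proof.* We use induction on $i$. The case $i=0$ follows from Lemma 1. Let $i\ge1$. For each $\beta\in K$, choose a BSCC $B_\beta$ of $H_{u,\beta}$ reachable from $c$. Each $B_\beta$ contains a configuration at $\mathsf{hub}_u$.

*Step 1: Discarding rare assignments.* Start with $K^*=K$. For a configuration $e$ at $\mathsf{hub}_u$, write $K^*(e)=\{\beta\in K^*:e\in B_\beta\}$. As long as some $e$ satisfies $0<|K^*(e)|<|K|/m$, remove $K^*(e)$ from $K^*$. There are at most $m$ removals, so the final $K^*$ is nonempty.

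Call $e$ *live* if the final $K^*(e)$ is nonempty. Live configurations exist, and for each of them $K^*(e)$ has density greater than $m^{i-1}2^{-L}$.

*Step 2: Finding a fresh child.* Let $e$ be live. Take a history showing that $c$ is fresh, and extend it to $e$ inside some $H_{u,\beta}$. The result is consistent and visits only those children of $u$ that lie in $O_u$. Thus $F(e)\subseteq O_u$.

By (1), there is a child $w\in O_u\setminus F(e)$. Some consistent history then reaches $e$ without visiting $S_w$. Extending it by an edge of $H$ into $\mathsf{hub}_w$ gives a fresh configuration. We apply the induction hypothesis there, with the set $K^*(e)$. This gives $\beta\in K^*(e)$ such that following $\beta$ from $e$ has positive probability of using an even-colored edge of rank at least $2i-1$ before returning to $\mathsf{hub}_u$.

*Step 3: Avoiding the gate.* The density of $K^*(e)$ exceeds $2^{-L}$, so it also contains some $\beta'$ with $\beta'_u\ne\beta_u$. Let $l$ be the first position where these keys differ. From $e$ until the next visit to $\mathsf{hub}_u$, let the adversary follow $\beta$, except that it chooses back at both $(u,l,0)$ and $(u,l,1)$.

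This excursion avoids $\mathsf{gate}_u$ and ends almost surely. Each of its possible paths follows $\beta$ or $\beta'$: an excursion that reaches $(u,l,b)$ has stayed in the lock of $u$, and one of the two keys prescribes back there. Since $e\in B_\beta\cap B_{\beta'}$, the excursion stays in $B_\beta$ or in $B_{\beta'}$. It therefore ends at a live configuration.

*Step 4: Raising the rank.* The adversary can reach a live configuration with positive probability and then repeat these excursions forever. There are finitely many live configurations. Hence, by Step 2, even-colored edges of rank at least $2i-1$ then occur infinitely often almost surely. Since $\sigma$ wins almost surely, a larger odd color also occurs. Thus some $B_\beta$ contains an odd-colored edge of rank at least $2i$.

If $u$ is the recolored root, this proves the claim. Otherwise, by Lemma 1, the largest color of this $B_\beta$ is even, and its rank is at least $2i+1$. ∎

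*Proof of Theorem 1.* Suppose that $m<2^N$. The initial configuration is fresh at the root, and the set of all assignments has density $1>m^d2^{-dN}$. The gate of the root has color $\kappa-1$. By Lemma 2, some edge has rank at least $\kappa$, so $\mathcal M$ has at least $\kappa$ colors. ∎

## IV. Challenge Product Games

In Lemma 1, the exit of a gate has disappeared and the adversary has no way to point this out. In this section, we show that letting the adversary do so solves Problem 1.

### A. Product Construction

For a set $J$ of colors and $x\in\mathbb N^J$, let $x_{\ge k}$ and $x_{>k}$ be the restrictions of $x$ to the indices at least $k$ and greater than $k$. We compare vectors lexicographically, starting from the largest index, and write $|x|=\sum_jx_j$.

Our levels are vectors indexed by the $h=\lceil\kappa/2\rceil$ even colors. A finite set $U$ of such vectors is **$n$-universal** if every set of at most $n$ such vectors has a map into $U$ that preserves all equalities and strict inequalities between the truncations $x_{\ge k}$. These sets are the leaf sets of universal ordered trees. By [7] (see [8, Theorem 2.2]), there is one with
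$$|U|\le 2n\binom{\lceil\log n\rceil+h+1}{h}. \tag{2}$$
This is $O(n\log^h n)$ for fixed $\kappa$, polynomial for $\kappa=O(\log n)$, and $n^{O(\log\kappa)}$ for $\kappa\le n$.

**Definition 3.** Let $U$ be a finite nonempty set of vectors indexed by the even colors. The **challenge product game** (CPG) has levels $U\cup\{\top,\bot\}$ and starts at level $\max U$. A round from $\langle s,x\rangle$ with $x\in U$ proceeds as follows.

1. The owner of $s$ selects an action $a$.
2. The controller announces a color $k\ge C(s)$ that is even or equal to $C(s)$. If $k$ is even, the controller also names a **witness** $t\in S$, and the adversary may **challenge** it.
3. The next state $s'$ is drawn.
4. If the witness was challenged and $s'=t$, the next level is $\top$. Otherwise, the controller selects $\bot$ or a level $y\in U$ such that
$$y_{>k}\le x_{>k},\qquad\text{and}\qquad y_{\ge k}<x_{\ge k}\ \text{ if $k$ is even and }s'=t. \tag{3}$$

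The levels $\top$ and $\bot$ are absorbing and have no announcements. A round has color $2$ if it contains a challenge or is played at $\bot$. All other rounds have color $1$.

These rules use only the signature, so they define a monitor. A witness is *true* if it is a successor of $(s,a)$, and *false* otherwise. Intuitively, the controller promises progress if its witness occurs. A false witness makes that promise empty, but the adversary can challenge it without risk.

We issue the color before step 3. The position at which the controller selects $y$ then does not need to record whether there was a challenge. Memoryless strategies refer to these positions. Such a strategy $\sigma$ *induces* a finite-memory strategy in $\mathcal G$, which stores the level and runs $\sigma$ as if there were no challenges.

**Theorem 2.** *For every game $\mathcal G$, the following hold.*

*(a) For any $U$, if a pure memoryless controller strategy guarantees winning probability $q$ in the CPG, then its induced strategy guarantees at least $q$ in $\mathcal G$.*

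*(b) If $U$ is $n$-universal, then the CPG has value $\mathrm{val}(s_0)$, and each of its optimal pure memoryless controller strategies induces an optimal strategy in $\mathcal G$.*

### B. Exactness

We need two lemmas. The first is a version of the almost-sure rankings of [9] that names a witness for each action. We state it for both parities, since Section V also applies it to the adversary.

**Lemma 3.** *Let $J$ be the set of even colors or the set of odd colors. Let $W\subseteq S$, and let $E$ be a set of state-action pairs with states in $W$. Suppose that no end component contained in $E$ has its largest color in $J$. Then there is a map $\lambda:W\to\mathbb N^J$ with $|\lambda(s)|<n$ such that every $(s,a)\in E$ can be assigned a color $k\ge C(s)$ satisfying:*

1. *$k\in J$ or $k=C(s)$;*
2. *$\lambda(s')_{>k}=\lambda(s)_{>k}$ for every successor $s'\in W$;*
3. *if $k\in J$, then some successor $t$ lies outside $W$ or has $\lambda(t)_{\ge k}<\lambda(s)_{\ge k}$.*

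*Proof.* We process $k=\kappa-1,\dots,0$, and call a pair *pending* until it is assigned a color. Before $k$ is processed, the coordinates above $k$ are defined. They partition $W$ into *blocks* of states with equal coordinates. We maintain the following invariant, which holds initially: every pending pair $(s,a)$ has $C(s)\le k$, and its successors in $W$ lie in the block of $s$.

If $k\notin J$, we assign $k$ to the pending pairs with $C(s)=k$.

If $k\in J$, we split each block into parts $X_0,X_1,\dots$ as follows. Let $R$ be what remains of the block after $X_0,\dots,X_{j-1}$ have been removed. Form the graph on $R$ given by the pending pairs whose state and successors all lie in $R$. Let $X_j$ be a bottom strongly connected component of this graph, possibly a single vertex without edges. Set $\lambda(s)_k=j$ on $X_j$.

Consider the pending pairs with state in $X_j$. If a pair has a successor outside $R$, that successor is outside $W$ or in an earlier part, and we assign $k$ to the pair. The remaining pairs have all their successors in $X_j$. If there are any, they form an end component. Its largest color is at most $k$ and is not in $J$, so it is less than $k$.

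In both cases, the invariant is preserved and the assigned pairs satisfy 1–3. After $k=0$, no pair is pending. Finally, $|\lambda(s)|$ counts the parts removed before those containing $s$. These parts are nonempty and pairwise disjoint, and none contains $s$. Hence $|\lambda(s)|<n$. ∎

**Lemma 4.** *If $U$ is $n$-universal, the controller has a strategy in the CPG such that, against every adversary, $\bot$ is avoided with probability at least $\mathrm{val}(s_0)$ and the expected number of challenges is at most $1/p$.*

*Proof.* If $\mathrm{val}(s_0)=0$, the controller can select $\bot$ at its first opportunity. Otherwise, let $\mu$ be a controller strategy for $\mathcal G$ as in (F1), and let $W=\{s:\mathrm{val}(s)>0\}$. Let $E$ consist of the pairs at states of $W$ that are compatible with $\mu$.

If an end component in $E$ had an even largest color, the adversary could win almost surely against $\mu$ by playing its actions uniformly at random. Its states would then have value $0$, contrary to the definition of $W$. Hence Lemma 3 applies with the even colors. By universality, we may take $\lambda$ to have values in $U$ while retaining properties 1–3.

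The controller plays $\mu$ and announces the color and witness supplied by Lemma 3. It selects the level $\lambda(s')$ if $s'\in W$, and $\bot$ otherwise. While the level $x$ is in $U$, we have $x\ge\lambda(s)$, so these selections satisfy (3).

All witnesses are true. Each challenge therefore leads to $\top$ with probability at least $p$, which bounds the expected number of challenges by $1/p$. The level $\bot$ is reached only if the play leaves $W$. Since $\mathrm{val}(s_t)$ is a submartingale in $[0,1]$ that vanishes outside $W$, this has probability at most $1-\mathrm{val}(s_0)$. ∎

*Proof of Theorem 2.* (a) Let $\sigma$ be the given strategy. Its induced strategy leaves the adversary a finite MDP on configurations. Let $\tau$ be a pure memoryless best response in this MDP. Extend $\tau$ to the CPG by challenging exactly the false witnesses. Then $\top$ is never reached, so both games produce the same Markov chain on configurations. By (F2), it suffices to show that a BSCC $B$ that is winning in the CPG has an odd largest state color.

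Such a $B$ has no round of color $2$. Its levels are therefore in $U$, and all its witnesses are true. Let $k$ be the largest color announced in $B$. If $k$ is odd, then it is the color of a state of $B$ and bounds all state colors of $B$, as required.

Suppose that $k$ is even. Choose a configuration of $B$ minimizing $x_{\ge k}$, and follow a shortest path from it to a configuration that announces $k$. The earlier configurations on this path announce smaller colors, so by (3), $x_{\ge k}$ does not increase. The last configuration is thus also a minimizer. Its witness occurs with positive probability and leads to a configuration of $B$ with strictly smaller $x_{\ge k}$. This is a contradiction.

(b) Under the strategy of Lemma 4, there are almost surely finitely many challenges. Hence the CPG has value at least $\mathrm{val}(s_0)$. The reverse inequality and the claim about strategies follow from (a) and (F1). ∎

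The proof uses challenges only to exclude false witnesses. If the support is known, we can forbid these witnesses and remove the challenges. The same proof then gives the following.

**Corollary 1.** *From the signature and the support of $P$, one can construct a stochastic safety game with $|U|+1$ levels, where $U$ is as in (2). Its value is $\mathrm{val}(s_0)$ for every choice of probabilities with that support.*

Alternatively, a monitor can store the transitions seen so far, as in [12], and issue color $2$ whenever a witness names an unseen transition. False witnesses always receive color $2$, while true ones almost surely receive it finitely often. Thus exact one-sided monitors with two colors do exist, at a cost of exponentially many levels.

## V. Reduction from Challenges to Reward Returns

We now apply the rewards of [1] to the two colors of the CPG. For $0<\varepsilon<1$, the reward and discount factor of round $t$ are
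$$(R_t,\gamma_t)=\begin{cases}(\varepsilon^2,\,1-\varepsilon^2)&\text{for color }1,\\(0,\,1-\varepsilon)&\text{for color }2.\end{cases}$$
Since $\sum_t(1-\gamma_t)\prod_{i<t}\gamma_i=1$, the return satisfies
$$G_\varepsilon=\sum_tR_t\prod_{i<t}\gamma_i=1-\varepsilon\sum_{t\text{ of color }2}\ \prod_{i<t}\gamma_i. \tag{4}$$
Let $v_\varepsilon$ be the value of this discounted game. Its effective horizon is $\varepsilon^{-2}$.

A round needs only one sample from the environment. Challenges are moves of the learner's own minimizing player, and they are not needed when the induced strategy is deployed.

Removing colors would be of little use if $\varepsilon$ had to shrink to compensate. The next theorem bounds this effect in terms of $\omega(U)=\max_{x\in U}|x|$.

**Theorem 3.** *Let $U$ be $n$-universal.*

*(a) For every game, there is $\varepsilon'>0$ such that, for all $0<\varepsilon\le\varepsilon'$, every optimal pure memoryless controller strategy of the discounted CPG induces an optimal strategy in $\mathcal G$.*

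*(b) For all $0<\varepsilon<1$,*
$$-\varepsilon/p\ \le\ v_\varepsilon-\mathrm{val}(s_0)\ \le\ \varepsilon\, n\,|U|\,p^{-(n+\omega(U))}.$$

*(c) The set $U$ can be chosen with $|U|\le32^hn^2$ so that $|v_\varepsilon-\mathrm{val}(s_0)|\le\varepsilon\,32^hn^3p^{-6n}$.*

Before the proof, we construct a universal set with small $\omega(U)$ and bound the duration of a random lexicographic descent.

**Lemma 5.** *There is an $n$-universal set $U$ with $|U|\le32^hn^2$ and $\omega(U)<5n$.*

*Proof.* Let $b\ge1$ be the least power of two with $b\ge n/h$. Then $b-1<2n/h$. View a set of at most $n$ vectors as the ordered tree of its truncations. Consider a node with $q$ leaves whose children, in order, have $q_0,q_1,\dots$ leaves. Put
$$l_j=\lfloor\log(q/q_j)\rfloor,\qquad e_j=\max\{1,b2^{-l_j}\}.$$
Relabel child $j$ with the least multiple $y_j$ of $e_j$ that exceeds $y_{j-1}$, where $y_{-1}=-1$. This preserves the order of the children. Let $U$ contain all vectors obtained by relabeling all such trees. It is $n$-universal by construction.

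We have $e_j\le1+(b-1)2^{-l_j}\le1+2(b-1)q_j/q$, and hence $y_j\le j+2(b-1)$. Along a branch, the child indices $j$ sum to at most $n-1$. Every $y\in U$ therefore satisfies
$$|y|\le n-1+2h(b-1)<5n.$$

To count the vectors, we describe a branch by three sequences.

- The numbers $l_j$ along it sum to at most $\log n$. This allows at most $\binom{\lfloor\log n\rfloor+h}{h}\le2^hn$ sequences.
- The quotients $\lfloor y_j/b\rfloor$ sum to at most $3h$. This allows at most $\binom{4h}{h}\le16^h$ sequences.
- Each remainder $y_j\bmod b$ is a multiple of $e_j$, and so has at most $2^{l_j}$ possible values. Given the $l_j$, this allows at most $n$ sequences.

Multiplying gives $|U|\le32^hn^2$. ∎

**Lemma 6.** *Let $Z\subseteq\mathbb N^{\{0,\dots,\kappa-1\}}$, and let $r$ be an integer with $|z|<r$ on $Z$. Consider a random process in $Z$ that may stop. Suppose that, before each step, the past determines an index $j$ such that the step*

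- *surely stops or does not increase $z_{>j}$, and*
- *stops or decreases $z_{\ge j}$ with conditional probability at least $p$.*

*Then the expected number of steps is at most $|Z|p^{-r}$.*

*Proof.* Fix $x\in Z$. For $z<x$, let $i$ be the largest index at which they differ, and put
$$\rho(z)=\sum_{l>i}x_l+z_i+1\in\{1,\dots,|x|\}.$$
If $z'_{\ge i}=z_{\ge i}$, then $z'<x$ and $\rho(z')=\rho(z)$. If $z'_{\ge i}<z_{\ge i}$, then $z'<x$ and $\rho(z')<\rho(z)$. Indeed, either the $i$-th coordinate drops while the higher ones stay fixed, or $z'$ first differs from $x$ above $i$, in which case $\rho(z')\le\sum_{l>i}x_l$.

Define $f(z)=p^{\rho(z)}$ for $z<x$, $f(z)=0$ for $z\ge x$, and $f=1$ after stopping. Consider a step from $z<x$. If $j<i$, then $f$ does not decrease. If $j\ge i$, then with probability at least $p$ it is multiplied by at least $1/p$. Thus $f$ is a submartingale in $[0,1]$ until it first equals $0$. From any $z<x$, the process therefore never reaches $x$ with probability at least $p^{|x|}$.

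A step from $x$ stops or moves below $x$ with probability at least $p$. Each visit to $x$ is thus the last with probability at least $p^{|x|+1}\ge p^r$. Summing the expected numbers of visits over $x\in Z$ proves the claim. ∎

*Proof of Theorem 3.* (a) Let $\varepsilon\to0$. By (4), $G_\varepsilon\to1$ on a play with finitely many rounds of color $2$. If color $2$ has positive limiting frequency, then $\sum_t\prod_{i<t}\gamma_i=O(1/\varepsilon)$, and so $G_\varepsilon\to0$.

By (F2) and bounded convergence, the expected return of each pure memoryless strategy pair tends to its winning probability. There are finitely many such pairs, and pure memoryless best responses suffice for both objectives. Hence, for small $\varepsilon$, every controller strategy maximizing the worst-case return also maximizes the worst-case winning probability. Theorem 2 completes the argument.

(b) On plays avoiding $\bot$, (4) shows that $1-G_\varepsilon$ is at most $\varepsilon$ times the number of challenges. Since $G_\varepsilon\ge0$, Lemma 4 gives the lower bound.

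For the upper bound, let the adversary play a strategy $\nu$ as in (F1) and challenge exactly the false witnesses. Then $\top$ is never reached. Let $W'=\{s:\mathrm{val}(s)<1\}$. By the supermartingale property, the play visits $S\setminus W'$ with probability at most $\mathrm{val}(s_0)$. The rounds from that visit onward contribute at most $\mathrm{val}(s_0)$ to the expected return. Rounds at $\bot$ contribute nothing.

Divide the remaining rounds into phases, where phase $i\ge0$ consists of those preceded by exactly $i$ challenges. We show that each phase has expected length at most
$$D=n|U|p^{-(n+\omega(U))}.$$

No end component in $W'$ compatible with $\nu$ has an odd largest color, since its states would have value $1$. Lemma 3, applied with the odd colors, gives a map $\lambda'$ on $W'$. To a configuration $\langle s,x\rangle$, associate the vector $z$ whose even coordinates are $x$ and whose odd coordinates are $\lambda'(s)$. There are at most $n|U|$ such vectors, and each has $|z|<n+\omega(U)$. We regard the end of the phase as stopping. In particular, a challenged round stops surely.

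In an unchallenged round, let $k$ be the announced color, and let $k'$ be the color that Lemma 3 assigns to the current pair. Put $j=\max\{k,k'\}$. Unless the phase ends, neither $x_{>j}$ nor $\lambda'(s)_{>j}$ increases. Hence $z_{>j}$ does not increase, because its highest changed coordinate is the highest changed coordinate of one of these two vectors. There are two cases.

- If $j$ is even, then $j=k$, since an even $k'$ equals $C(s)\le k$. The controller's witness is true. When it occurs, the phase ends or $x_{\ge j}$ decreases.
- If $j$ is odd, then $j=k'$, since an odd $k$ equals $C(s)\le k'$. When the successor from Lemma 3 occurs, the phase ends or $\lambda'(s)_{\ge j}$ decreases.

In each case, the other vector has no coordinate $j$. Thus, with probability at least $p$, the phase ends or $z_{\ge j}$ decreases. Lemma 6 now gives the bound $D$.

A round in phase $i$ contributes at most $\varepsilon^2(1-\varepsilon)^i$. All phases together therefore contribute at most $\sum_i\varepsilon^2(1-\varepsilon)^iD=\varepsilon D$.

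(c) Apply (b) to the set from Lemma 5. ∎

## VI. Case Studies

We compare the CPG with the constructions of [1] on two examples that can be analyzed by hand.

### A. An Adversary That Changes the Recurring Color

A controller state of color $0$ leads to an adversary state of color $0$. There, the adversary chooses between two of its own states, of colors $1$ and $3$. Both return to the controller state, so every play in this loop is winning. In an initial step, the controller chooses between entering the loop and a fair lottery over absorbing states of colors $0$ and $1$.

In the three-color approximation, the adversary selects color $3$ while the focus is $1$, and color $1$ once the focus is $3$. The loop then earns no reward. The controller prefers the lottery and satisfies the task with probability $1/2$.

In the CPG with an $n$-universal set, Theorem 3(b) gives $v_\varepsilon\ge1-2\varepsilon$. By Theorem 3(a), the induced strategy enters the loop for small $\varepsilon$ and satisfies the task surely.

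### B. A Rarely Visited Target

Consider a chain of $n-1$ states of color $0$ followed by a target of color $1$, under a task with $\kappa$ colors. Each state of color $0$ advances with probability $p\le1/2$ and otherwise returns to the start. The target also returns to the start. The value is $1$, and the number $T$ of steps of color $0$ between visits to the target has mean at least $p^{-(n-1)}$.

Under the basic rewards of [1], the expected return $v$ at the target satisfies
$$v=\varepsilon^{\kappa-1}+(1-\varepsilon^{\kappa-1})\,\mathbb E\big[(1-\varepsilon^\kappa)^T\big]\,v.$$
Hence $1-v=(1+o(1))\,\varepsilon\,\mathbb E[T]$. As $\delta\to0$, an error of $\delta$ requires an effective horizon of at least $(1-o(1))(p^{-(n-1)}/\delta)^\kappa$.

In the CPG, $1-\varepsilon/p\le v_\varepsilon\le1$. An effective horizon of $(p\delta)^{-2}$ therefore suffices, whatever $n$ and $\kappa$ are.

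## VII. Conclusions

We showed that the three-color approximation can be made exact, even with two colors, by letting the adversary challenge the controller's witnesses. For a fixed number of colors, the resulting product has a near-linear number of levels. Without the adversary's participation, saving a single color requires $2^{n^{\Omega(1)}}$ levels.

The construction needs a bound on the number of states, and it enlarges both the state and the action space. Our explicit bound on $\varepsilon$ concerns values; for optimal strategies we only proved that a threshold exists, as in [1]. We have not analyzed sample complexity or run experiments. It remains open how few levels a monitor with challenges can have, and whether the exponent in Theorem 1 is optimal.
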